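# Mutual asymptotic independence uniformly in the dimension, and worst-case contagion under Gaussian copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mutual asymptotic independence means that joint extremes of a group of variables are rarely accompanied by an extreme of a further variable. As a limit property in a fixed dimension, it does not say how likely contagion is in a large system at a given level. We determine this probability up to a universal factor for every Gaussian copula with a positive-definite correlation matrix. One non-negative least squares regression per variable yields a number $\delta$. In every dimension and at every level $u<1/2$, the largest conditional tail probability lies between $\overline\Phi(\delta t_u)$ and $44\,\overline\Phi(\delta t_u)$, where $\overline\Phi$ is the standard normal tail and $\overline\Phi(t_u)=u$. The upper bound holds for all increasing stress scenarios in the other variables, capped at their Value-at-Risk. The lower bound comes from one explicit group of variables. This gives a necessary and sufficient condition for mutual asymptotic independence when dimension, correlations and level vary together. For $\delta>0$ we also obtain dimension-free bounds on the worst-case CoVaR. Finally, deciding $k$-wise asymptotic independence of a Gaussian copula, with $k$ part of the input, is coNP-complete.

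## 1. Introduction

Two risks with uniform marginals $U_1,U_2$ are *asymptotically independent* if
$$
\mathbb P(U_1>1-u\mid U_2>1-u)\to0,\qquad u\downarrow0 .
$$
Sibuya [20] proved this for the bivariate normal law with correlation below one. The speed of convergence is described by the coefficient of Ledford and Tawn [14] and the tail order of Hua and Joe [10].

Pairs do not tell the whole story in dimension $d>2$. Das and Fasen-Hartmann [6] call a vector *mutually asymptotically independent* if
$$
\mathbb P(U_j>1-u\mid U_k>1-u\ \ \forall k\in S)\to0,\qquad u\downarrow0, \tag{1.1}
$$
for every set $S$ and every $j\notin S$. They show that a Gaussian copula with positive-definite correlation matrix $\Sigma$ has this property exactly when $\Sigma_S^{-1}\mathbf 1>\mathbf 0$ for all $2^d-1$ principal submatrices. They also show that its failure can change the limits of contagion measures such as the CoVaR [1, 7] completely.

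In applications the level $u$ is prescribed and $d$ is large, and then (1.1) can mislead. Fifty Gaussian risks with common correlation $0.3$ are mutually asymptotically independent. Yet the probabilities in (1.1) cannot all be below $5\%$ unless $u<10^{-200}$ (Example 3.6). One would therefore like to know how large the worst conditional probability is at a given level, and which scenario produces it.

To our knowledge, earlier results do not answer this question. The Gaussian tail expansions of Savage [19] and Hashorva and Hüsler [8], on which this theory rests, have errors that depend on $d$ and $\Sigma$. Hüsler and Reiss [11] let the correlations vary with the level, but keep the dimension fixed. Recent work on CoVaR under asymptotic independence, such as [21], is bivariate. Muirhead's decoupling inequalities for increasing Gaussian events [17] are dimension-free. They involve an additive error or a shift of the events, so they do not bound probabilities conditional on a very rare event.

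We obtain the following results for Gaussian copulas with positive-definite correlation matrix.

1. The largest probability in (1.1) is determined up to the factor $44$, in every dimension and at every level $u<1/2$, by one explicit number $\delta$ (Theorem 3.2). The estimate remains true for all increasing scenarios capped at that level.
2. Along arbitrary sequences of models and levels $u\to0$, this probability tends to zero if and only if $\delta\sqrt{\log(1/u)}\to+\infty$ (Corollary 3.3).
3. If $\delta>0$, the worst-case conditional distribution of each normal score is approximately normal, with an explicit dimension-free error (Theorem 5.1).

Section 2 introduces uniform mutual asymptotic independence. Section 3 contains the main theorem, with versions for unequal levels and for non-monotone scenarios. Section 4 treats $k$-wise asymptotic independence, Section 5 gives the consequences for risk management, and Section 6 concludes. The proofs are in the Appendix.

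### Notations

Let $\mathbb I_d=\{1,\dots,d\}$ with $d\ge2$. The vector $\boldsymbol Z$ has continuous marginals $F_j$, and $U_j=F_j(Z_j)$. The survival copula of $\boldsymbol Z_S$ is $\widehat C_S$, with $\widehat C_\emptyset=1$. We write $\varphi$, $\Phi$ and $\overline\Phi=1-\Phi$ for the standard normal density, distribution function and tail, and $t_u=\Phi^{-1}(1-u)$.

Correlation matrices are always positive definite. If $\boldsymbol Z$ has the Gaussian copula $C^\Sigma$, its normal scores $X_j=\Phi^{-1}(U_j)$ form a vector $\boldsymbol X\sim N(\mathbf 0,\Sigma)$. Inequalities and minima $\wedge$ of vectors are componentwise. A set $D$ is *increasing* if $\boldsymbol x\in D$ and $\boldsymbol y\ge\boldsymbol x$ imply $\boldsymbol y\in D$. Finally, $a^+=\max(a,0)$ and $\mathbb E[W;A]=\mathbb E[W\mathbb 1_A]$.

## 2. Uniform mutual asymptotic independence

The worst conditional tail probability at level $u$ is
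$$
\chi(u)=\max_{j\in\mathbb I_d}\ \max_{S\subseteq\mathbb I_d\setminus\{j\}}\frac{\widehat C_{S\cup\{j\}}(u,\dots,u)}{\widehat C_S(u,\dots,u)}, \tag{2.1}
$$
with $0/0=0$. Mutual asymptotic independence is the statement $\chi(u)\to0$ as $u\downarrow0$.

**Definition 2.1.** A family of copulas, possibly of different dimensions, is *uniformly mutually asymptotically independent* if the supremum of $\chi(u)$ over the family tends to $0$ as $u\downarrow0$.

A stress test need not name the institutions in distress. We therefore allow a much larger class of conditioning events.

**Definition 2.2.** A *stress scenario for $j$ at level $u$* is an event of positive probability of the form
$$
A=\big\{(U_k\wedge(1-u))_{k\ne j}\in D\big\},
$$
where $D$ is an increasing Borel set. We denote the class of these events by $\mathcal S_j(u)$ and put
$$
\chi^*(u)=\max_{j\in\mathbb I_d}\ \sup_{A\in\mathcal S_j(u)}\mathbb P(U_j>1-u\mid A).
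$$

**Remark 2.3.** Up to null sets, $\mathcal S_j(u)$ contains the joint exceedances in (1.1), so $\chi\le\chi^*$. It also contains the event that at least $m$ of the other components exceed their level, and the event that a positively weighted sum of their exceedance indicators is large. The cap prevents a scenario from demanding losses beyond the level $u$. Without it, one positive Gaussian correlation would make the supremum equal to $1$.

### 2.1. Examples

**Example 2.4 (Independence).** Here $\chi(u)=\chi^*(u)=u$ in every dimension.

**Example 2.5 (Marshall–Olkin dependence).** The model with equal parameters in [6, Section 2] has $\widehat C_S(u,\dots,u)=u^{2-2^{1-|S|}}$. Hence $\chi(u)=u^{2^{1-d}}$. Each of these copulas is mutually asymptotically independent, but the family is not uniformly so.

**Example 2.6 (Archimedean copulas).** Suppose that the inverse of the generator $\phi$ is the Laplace transform of a random variable $V>0$. By the frailty representation [15], $\widehat C_S(u,\dots,u)=\mathbb EW^{|S|}$ with $W=1-e^{-V\phi(1-u)}$. The ratios $\mathbb EW^{m+1}/\mathbb EW^m$ increase to $\operatorname{ess\,sup}W$, and so
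$$
\sup_d\chi(u)=1-\exp\{-\phi(1-u)\operatorname{ess\,sup}V\}.
$$
Uniformity in $d$ holds exactly when $V$ is bounded. It fails for the Clayton, Frank and Ali–Mikhail–Haq copulas with positive parameter.

In these examples the worst group consists of all the other components. This is not so for general Gaussian copulas.

## 3. Gaussian copula

**Definition 3.1 (Contagion gap).** For $j\in\mathbb I_d$, let $(b_{jk})_{k\neq j}$ be the unique minimizer in
$$
\sigma_j^2=\min_{b_k\ge0,\ k\ne j}\operatorname{Var}\Big(X_j-\sum_{k\ne j}b_kX_k\Big), \tag{3.1}
$$
and put $b_{jj}=0$. Define
$$
S_j=\{k:b_{jk}>0\},\qquad \theta_j=\sum_kb_{jk},\qquad \delta_j=\frac{1-\theta_j}{\sigma_j}.
$$
The *contagion gap* of $\Sigma$ is $\delta=\delta(\Sigma)=\min_j\delta_j$.

The gap can have either sign. Our main result is that it determines both worst-case probabilities.

**Theorem 3.2.** *Let $\boldsymbol Z$ have a Gaussian copula with positive-definite correlation matrix $\Sigma$, in any dimension $d\geq 2$. For every $u\in(0,1/2)$,*
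$$
\overline\Phi(\delta t_u)\ \le\ \chi(u)\ \le\ \chi^*(u)\ \le\ 44\,\overline\Phi(\delta t_u). \tag{3.2}
$$
*If $\delta_j=\delta$, then the single ratio in (2.1) with $S=S_j$ is already at least $\overline\Phi(\delta t_u)$.*

Thus one group, the same at every level, is the most dangerous stress scenario up to a universal factor.

The lower bound is elementary. The difficulty in the upper bound is that variables conditioned to exceed $t_u$ overshoot it, and the overshoots reinforce each other. In large systems this effect can be unbounded, as in the entropic repulsion of the Gaussian free field [2]. We show that once $\delta t_u\ge2$, every stress scenario $A$ at level $u$ satisfies
$$
\mathbb E[(X_k-t_u)^+\mid A]\le\frac{2\sigma_k}{\delta t_u},\qquad k\in\mathbb I_d .
$$
The proof treats all scenarios at once and descends from very high thresholds to $t_u$.

Recall that the tail orders $\kappa_S$ satisfy $\widehat C_S(u,\dots,u)=u^{\kappa_S+o(1)}$ as $u\downarrow0$; see [6, Section 3].

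**Corollary 3.3.**

*(a) $C^\Sigma$ is mutually asymptotically independent if and only if $\theta_j<1$ for all $j$. In that case $\delta^2=\min_{j}\min_{S\not\ni j}(\kappa_{S\cup\{j\}}-\kappa_S)$.*

*(b) A family of Gaussian copulas is uniformly mutually asymptotically independent if and only if $\delta_0=\inf\delta(\Sigma)>0$. In that case $\sup\chi^*(u)=u^{\delta_0^2+o(1)}$. Otherwise $\sup\chi(u)\ge1/2$ for every $u\in(0,1/2)$.*

*(c) Let $\Sigma_n$ have arbitrary dimensions and let $u_n\to0$. Then $\chi_n(u_n)\to0$ if and only if $\delta(\Sigma_n)\sqrt{\log(1/u_n)}\to+\infty$. The same holds for $\chi_n^*(u_n)$.*

For $d=2$ and correlations $\rho_n\ge0$, part (c) is the condition $(1-\rho_n)\log(1/u_n)\to\infty$ of Hüsler and Reiss [11]. In high dimensions, accumulated positive correlation always closes the gap.

**Proposition 3.4.** *Let $r=\max_j\sum_k\Sigma_{jk}^+$. Then $\delta\le1/r$, and hence $\chi(u)\ge\overline\Phi(t_u/r)$ for $u\in(0,1/2)$.*

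In particular, the finite sections of a stationary Gaussian sequence are not uniformly mutually asymptotically independent if its positive autocorrelations are not summable.

**Remark 3.5.**

(a) The lower bound in (3.2) is an equality under independence. The constant $44$ is not optimized, but it cannot be reduced below $2$. Indeed, for $d=2$ and $\rho\in(0,1)$, the expansion in [19] gives $\chi(u)/\overline\Phi(\delta t_u)\to1+\rho$.

(b) The algebra behind Corollary 3.3(a) has classical relatives. In linear complementarity theory, the condition of [6] says that $\mathbf 1$ is an $n$-step vector of $\Sigma$ [18], a property tied to hidden Minkowski matrices [16]. In potential theory it is a strict form of the maximum principle for finite kernels [5], and the projection (3.1) is analogous to Cartan's balayage [3]. We claim no novelty for the fact that the $2^d-1$ conditions can be compressed. The new content is the uniform estimate (3.2).

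### 3.1. Examples

Write $Q=\Sigma^{-1}$. If $Q$ has no positive off-diagonal entry, the ordinary regression coefficients are non-negative and solve (3.1). Then $\delta_j=(Q\mathbf 1)_j/\sqrt{Q_{jj}}$. This covers the next two examples.

**Example 3.6 (Equal correlations).** If all correlations equal $\rho\in(0,1)$, then
$$
\delta=\Big(\frac{1-\rho}{(1+(d-2)\rho)(1+(d-1)\rho)}\Big)^{1/2}.
$$
For fixed $\rho$, contagion vanishes exactly when $\log(1/u)/d^2\to\infty$. For $d=50$ and $\rho=0.3$ we have $\delta\approx0.0538$. Thus $\chi(0.001)>0.43$, and $\chi(u)\le0.05$ forces $t_u>30.5$, hence $u<10^{-200}$.

**Example 3.7 (Autoregression).** Let $\Sigma_{jk}=\rho^{|j-k|}$ with $\rho\in(0,1)$ and $d\ge3$. Then
$$
\delta=\Big(\frac{(1-\rho)^3}{(1+\rho)(1+\rho^2)}\Big)^{1/2},
$$
which does not depend on $d$. For an Ornstein–Uhlenbeck process observed with mesh $h\to0$, we have $\rho=e^{-h}$ and $\delta^2\sim h^3/4$. Pairwise contagion vanishes when $h\log(1/u)\to\infty$. Contagion from groups vanishes only when $h^3\log(1/u)\to\infty$.

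**Example 3.8 (Moving average).** Let neighbouring components have correlation $\rho\in(0,1/2)$, let all other correlations be zero, and let $d\ge3$. For an interior $j$, Lemma A.1 gives $b_{j,j\pm1}=\rho$ and $S_j=\{j-1,j+1\}$. The end points have a larger $\delta_j$, so $\delta=(1-2\rho)/\sqrt{1-2\rho^2}$. In every dimension, two neighbours are as dangerous as any stress scenario, up to the factor $44$.

### 3.2. Unequal levels and non-monotone scenarios

Now give component $k$ its own level $u_k\in(0,1)$. Define $\chi(\boldsymbol u)$ and $\chi^*(\boldsymbol u)$ as before, with $1-u_k$ as the threshold and the cap of $U_k$.

**Theorem 3.9.** *Let $\boldsymbol Z$ have a Gaussian copula with $\delta>0$, and put*
$$
x=\min_j\frac{t_{u_j}-\sum_kb_{jk}t_{u_k}}{\sigma_j}.
$$
*Then $\overline\Phi(x)\le\chi(\boldsymbol u)\le\chi^*(\boldsymbol u)\le44\,\overline\Phi(x)$.*

Monotonicity can be dropped if both tails are capped, but a different gap then appears. Let $\widetilde\chi(u)$ be the supremum of $\mathbb P(U_j>1-u\mid A)$ over $j$ and over *all* events $A$ of positive probability determined by the variables $\max(u,\min(U_k,1-u))$, $k\ne j$.

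**Theorem 3.10.** *Let $\boldsymbol Z$ have the Gaussian copula $C^\Sigma$, let $Q=\Sigma^{-1}$, and put*
$$
\widetilde\delta=\min_j\frac{Q_{jj}-\sum_{k\ne j}|Q_{jk}|}{\sqrt{Q_{jj}}}.
$$
*Then $\overline\Phi(\widetilde\delta t_u)\le\widetilde\chi(u)\le44\,\overline\Phi(\widetilde\delta t_u)$ for every $u\in(0,1/2)$.*

Hence $\widetilde\chi(u)\to0$ exactly when $Q$ is strictly diagonally dominant. The two gaps can differ in sign. For $d=3$ and a common correlation in $(-1/2,-1/3)$, we have $\delta=1$ and $\widetilde\delta<0$.

## 4. $k$-wise asymptotic independence

A vector is *$k$-wise asymptotically independent* if all its $k$-dimensional subvectors are mutually asymptotically independent [6, Section 4]. Let $\chi_k(u)$ be the maximum in (2.1) restricted to $|S|\le k-1$. Applying Theorem 3.2 to each subvector gives the following.

**Corollary 4.1.** *For a Gaussian copula and $2\le k\le d$, let $\delta^{(k)}=\min_{|T|=k}\delta(\Sigma_T)$. Then, for $u\in(0,1/2)$,*
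$$
\overline\Phi(\delta^{(k)}t_u)\le\chi_k(u)\le44\,\overline\Phi(\delta^{(k)}t_u).
$$

This formula involves a search over subsets. The next result shows that no polynomial-time algorithm can replace the search unless $\mathrm P=\mathrm{NP}$.

**Theorem 4.2.** *For a rational correlation matrix $\Sigma$, mutual asymptotic independence of $C^\Sigma$ can be decided in polynomial time. Given $\Sigma$ and $k$, deciding $k$-wise asymptotic independence of $C^\Sigma$ is coNP-complete, even if all correlations are non-negative.*

## 5. Implications for risk management

The worst cases in [6, Section 5] are formed by first letting the level tend to zero and then maximizing over a class of models. Under distributional ambiguity, a guarantee at a fixed level requires the opposite order. Corollary 3.3(b) identifies the Gaussian ambiguity sets for which contagion vanishes in this stronger sense. For these sets we can describe the whole worst-case conditional distribution.

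**Theorem 5.1.** *Let $\boldsymbol Z$ have a Gaussian copula with $\delta>0$. For all $j\in\mathbb I_d$, $u\in(0,1/2)$ and $z\in\mathbb R$,*
$$
\overline\Phi(z)\le\sup_{A\in\mathcal S_j(u)}\mathbb P(X_j>\theta_jt_u+\sigma_jz\mid A)\le\overline\Phi(z)+\frac{2}{\delta t_u}. \tag{5.1}
$$
*The lower bound holds for the joint exceedance of the group $S_j$.*

This is a worst-case, dimension-free counterpart of the conditional limit laws of Heffernan and Tawn [9]. To express it through risk measures, put $\mathrm{VaR}_u(Z_j)=F_j^\leftarrow(1-u)$ and
$$
\mathrm{CoVaR}^*_{\gamma,u}(Z_j)=\sup_{A\in\mathcal S_j(u)}\inf\{z\in\mathbb R:\mathbb P(Z_j>z\mid A)\le\gamma\}.
$$

**Corollary 5.2.** *In the setting of Theorem 5.1, let $G_j=F_j^\leftarrow\circ\Phi$ and $\varepsilon=2/(\delta t_u)$. If $\varepsilon<\gamma<1$, then*
$$
G_j(\theta_jt_u+\sigma_jt_\gamma)\le\mathrm{CoVaR}^*_{\gamma,u}(Z_j)\le G_j(\theta_jt_u+\sigma_jt_{\gamma-\varepsilon}).
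$$
*If $F_j(z)=1-z^{-\alpha}$ for $z\ge1$, then for fixed $\gamma\in(0,1)$ and $\delta_0>0$,*
$$
\frac{\log\mathrm{CoVaR}^*_{\gamma,u}(Z_j)}{\log\mathrm{VaR}_u(Z_j)}=\theta_j^2+O(1/t_u),\qquad u\downarrow0,
$$
*uniformly over all $d$, $j$ and $\Sigma$ with $\delta(\Sigma)\ge\delta_0$.*

For a fixed mutually asymptotically independent Gaussian model with a Pareto marginal, [6] shows that the CoVaR is $o(\mathrm{VaR})$. Corollary 5.2 gives the exact worst-case exponent.

Because Theorem 3.2 covers all increasing scenarios, it also controls aggregate losses under stress.

**Corollary 5.3.** *Let $\boldsymbol Z$ have a Gaussian copula, let $u\in(0,1/2)$ and let $J\subseteq\mathbb I_d$. Let $A$ be a stress scenario at level $u$ that involves only components outside $J$. Put $I_j=\mathbb 1\{U_j>1-u\}$, and let $I_j'$ be independent Bernoulli variables with mean $p=\min(1,44\,\overline\Phi(\delta t_u))$. For all exposures $e_j\ge0$ and every increasing convex $f:\mathbb R\to\mathbb R$,*
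$$
\mathbb E\Big[f\Big(\sum_{j\in J}e_jI_j\Big)\,\Big|\,A\Big]\le\mathbb Ef\Big(\sum_{j\in J}e_jI_j'\Big).
$$

So stop-loss premiums and expected shortfalls of the stressed portfolio are at most those of a portfolio with independent defaults of probability $p$.

## 6. Conclusion

For a Gaussian copula, $d$ non-negative regressions determine the worst contagion probability up to a universal factor and identify a group that comes within this factor of it. Mutual asymptotic independence is the statement $\delta>0$. It gives protection at a small level $u$ exactly when $\delta^2\log(1/u)$ is large, which can require unrealistically extreme levels in a positively correlated system. We have not determined the best constant in (3.2), which lies between $2$ and $44$. Nor do we know a comparable estimate for unequal levels when $\delta\le0$.

## Appendix A. Proofs of Section 3

We begin with two properties of the residuals $R_j=X_j-\sum_kb_{jk}X_k$.

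**Lemma A.1.** *Among non-negative coefficients, the solution of (3.1) is characterized by*
$$
\operatorname{Cov}(R_j,X_k)\le0\quad\text{for }k\ne j,\qquad\text{with equality if }b_{jk}>0. \tag{A.1}
$$
*Moreover, $\operatorname{Cov}(R_j,X_j)=\sigma_j^2\in(0,1]$. If $\theta_j\le1$, then*
$$
\sum_kb_{jk}\sigma_k\le\sqrt2\,\sigma_j. \tag{A.2}
$$

*Proof.* The objective in (3.1) is strictly convex, and its $k$th partial derivative is $-2\operatorname{Cov}(R_j,X_k)$. So (A.1) is the optimality condition. It implies
$$
\sigma_j^2=\operatorname{Cov}(R_j,X_j)=1-\sum_kb_{jk}\Sigma_{jk}.
$$
We have $\sigma_j>0$ by positive definiteness, and $\sigma_j\le1$ because zero coefficients are feasible.

For $k\ne j$, we have $\sigma_k^2\le\operatorname{Var}(X_k-X_j)=2(1-\Sigma_{jk})$. If $\theta_j\le1$, it follows that
$$
\sum_kb_{jk}\sigma_k^2\le2(\theta_j-1+\sigma_j^2)\le2\sigma_j^2 .
$$
The Cauchy–Schwarz inequality gives (A.2). ∎

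**Lemma A.2.** *Let $A=\{\boldsymbol X\in D\}$, where $D$ is an increasing Borel set that does not depend on the $j$th coordinate. For every Lipschitz function $\psi\ge0$,*
$$
\mathbb E[R_j\psi(X_j);A]\le\sigma_j^2\,\mathbb E[\psi'(X_j);A].
$$

*Proof.* Let $\boldsymbol c=\operatorname{Cov}(\boldsymbol X,R_j)$. By Lemma A.1, $c_j=\sigma_j^2$ and $c_k\le0$ for $k\ne j$. For $h\ge0$, the Gaussian change of mean gives
$$
\mathbb E\big[e^{hR_j-h^2\sigma_j^2/2}\psi(X_j);A\big]
=\mathbb E\big[\psi(X_j+h\sigma_j^2)\mathbb 1_D(\boldsymbol X+h\boldsymbol c)\big]
\le\mathbb E\big[\psi(X_j+h\sigma_j^2);A\big].
$$
The outer expressions agree at $h=0$. Compare their right derivatives there, using dominated convergence and the fact that $X_j$ has a density. ∎

The next proposition is the core of the argument. We state it abstractly so that it also covers Theorem 3.10.

**Proposition A.3.** *Let $Y_k$, $k\in K$, be finitely many square-integrable random variables, each with a density. Let $b_{kl}\ge0$, $\sigma_k>0$ and $x_k\ge x\ge2$ be constants, and put*
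$$
\theta_k=\sum_lb_{kl},\qquad R_k=Y_k-\sum_lb_{kl}Y_l+\sigma_kx_k .
$$
*Let $\mathcal A_r$, $r\ge0$, be classes of events that increase with $r$ and contain the sure event. Suppose that, for all $k\in K$, $r\ge0$ and $A\in\mathcal A_r$:*

- *(H1) $\theta_k<1$ and $\sum_lb_{kl}\sigma_l\le\sqrt2\,\sigma_k$;*
- *(H2) $A\cap\{Y_k\ge s\}\in\mathcal A_r$ for every real $s\le r$;*
- *(H3) $\mathbb E[R_k(Y_k-r)^+;A]\le\sigma_k^2\,\mathbb P(A)$.*

*Then the following hold.*

*(a) $\mathbb E[Y_k^+;A]\le(2\sigma_k/x)\,\mathbb P(A)$ for all $k\in K$ and $A\in\mathcal A_0$.*

*(b) Suppose that $j\in K$ and $A\in\mathcal A_0$ satisfy $\mathbb P(A)>0$ and*
$$
\mathbb E[R_j\psi(Y_j);A]\le\sigma_j^2\,\mathbb E[\psi'(Y_j);A]\quad\text{for all Lipschitz }\psi\ge0. \tag{H4}
$$
*Then $\mathbb P(Y_j>0\mid A)\le44\,\overline\Phi(x)$.*

*Proof.* (a) Put $\delta=\min_k(1-\theta_k)/\sigma_k>0$, and define
$$
m(r)=\max_k\ \sup_{A\in\mathcal A_r,\ \mathbb P(A)>0}\frac{\mathbb E[(Y_k-r)^+\mid A]}{\sigma_k},\qquad M(r)=\sup_{s\ge r}m(s).
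$$
In Steps 1 and 2, fix $r\ge0$ and $A\in\mathcal A_r$ with $\mathbb P(A)>0$, and write $V_l=(Y_l-r)^+$.

*Step 1: $M(0)$ is finite.* We have $Y_l\le r+V_l$ for all $l$, and $Y_k=r+V_k$ on $\{V_k>0\}$. Since $(1-\theta_k)r+\sigma_kx_k\ge0$,
$$
R_kV_k\ge V_k^2-\sum_lb_{kl}V_lV_k .
$$
Choose $k$ to maximize $\mathbb E[V_k^2\mid A]$. Then (H3) and the Cauchy–Schwarz inequality give $(1-\theta_k)\mathbb E[V_k^2\mid A]\le\sigma_k^2$. Hence $\mathbb E[V_l\mid A]\le\max_k\sigma_k(1-\theta_k)^{-1/2}$ for all $l$. This bound depends on neither $r$ nor $A$.

*Step 2: a recursive inequality.* Now let $k$ be arbitrary. For $s\ge r$, the event $A_s=A\cap\{Y_k\ge s\}$ belongs to $\mathcal A_s$ by (H2). Therefore
$$
\mathbb E[Y_l;A_s]\le\big(s+\sigma_lM(r)\big)\mathbb P(A_s),\qquad l\in K.
$$
Using (H1) and $(1-\theta_k)s\ge\sigma_k\delta r$, we obtain
$$
\mathbb E[R_k;A_s]\ge\mathbb E[Y_k-s;A_s]+\sigma_k\big(x+\delta r-\sqrt2M(r)\big)\mathbb P(A_s).
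$$
Integrate over $s\in[r,\infty)$. By Fubini's theorem and (H3),
$$
\sigma_k^2\,\mathbb P(A)\ge\mathbb E[R_kV_k;A]\ge\tfrac12\mathbb E[V_k^2;A]+\sigma_k\big(x+\delta r-\sqrt2M(r)\big)\mathbb E[V_k;A].
$$
By Jensen's inequality, the number $a=\mathbb E[V_k\mid A]/\sigma_k\ge0$ satisfies
$$
\tfrac12a^2+\big(x+\delta r-\sqrt2M(r)\big)a\le1. \tag{A.3}
$$

*Step 3: descent to $r=0$.* Put $\eta=2/x\le1$ and
$$
q(a)=\tfrac12a^2+\Big(x-\sqrt2\big(\eta+\tfrac1{20}\big)\Big)a .
$$
Then
$$
q(\eta)=2-\big(\sqrt2-\tfrac12\big)\eta^2-\tfrac{\sqrt2}{20}\eta\ge\tfrac52-\tfrac{21}{20}\sqrt2>1 .
$$
Since $q$ is convex and $q(0)=0$, we have $q(a)>1$ for all $a\ge\eta$. Consider the condition
$$
\sqrt2M(r)-\delta r\le\sqrt2\big(\eta+\tfrac1{20}\big). \tag{A.4}
$$
Under (A.4), inequality (A.3) gives $q(a)\le1$ for every choice of $k$ and $A$, so $m(r)\le\eta$. The left side of (A.4) is non-increasing in $r$. Hence (A.4) at $r$ implies $M(r)\le\eta$.

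By Step 1, (A.4) holds for all large $r$. Suppose now that $M(r)\le\eta$, and let $r'=(r-\min_k\sigma_k/20)^+$. For $s\in[r',r]$ we have $\mathcal A_s\subseteq\mathcal A_r$ and
$$
(Y_k-s)^+\le(Y_k-r)^++\sigma_k/20 .
$$
Thus $M(r')\le\eta+1/20$. So (A.4) holds at $r'$, and $M(r')\le\eta$. After finitely many such steps we reach $M(0)\le\eta$, which is (a).

(b) Put $\tau=x-3/x\ge1/2$ and $W=Y_j/\sigma_j+x_j-3/x$. Then $\{Y_j>0\}\subseteq\{W\ge\tau\}$ and
$$
R_j-\sigma_jW=\frac{3\sigma_j}{x}-\sum_lb_{jl}Y_l .
$$
For $s\le\tau$, the event $\{W\ge s\}$ equals $\{Y_j\ge s'\}$ for some $s'\le0$. So $B_s=A\cap\{W\ge s\}$ belongs to $\mathcal A_0$. By (a) and (H1),
$$
\sum_lb_{jl}\,\mathbb E[Y_l;B_s]\le\frac{2\sqrt2\,\sigma_j}{x}\,\mathbb P(B_s).
$$
Since $2\sqrt2<3$, it follows that
$$
\sigma_j\mathbb E[W;B_s]\le\mathbb E[R_j;B_s],\qquad s\le\tau. \tag{A.5}
$$

We use the Mills inequalities
$$
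\frac{v\varphi(v)}{1+v^2}\le\overline\Phi(v)\le\frac{\varphi(v)}{v},\qquad v>0. \tag{A.6}
$$
Let $\psi(w)=\Phi(w\wedge\tau)/\varphi(w\wedge\tau)$. This function vanishes at $-\infty$, and
$$
\psi'(w)=(1+w\psi(w))\mathbb 1\{w<\tau\},\qquad w\ne\tau .
$$
By (A.6), $\psi'$ is non-negative, and it is bounded. Multiply (A.5) by $\psi'(s)$, integrate over $s\le\tau$, and apply (H4):
$$
\sigma_j\mathbb E[W\psi(W);A]\le\mathbb E[R_j\psi(W);A]\le\sigma_j\mathbb E[\psi'(W);A].
$$
The terms $W\psi(W)\mathbb 1\{W<\tau\}$ cancel. With $p=\mathbb P(W\ge\tau\mid A)$, what remains implies $\tau\psi(\tau)p\le1-p$. Hence, by (A.6),
$$
p\le\frac{\varphi(\tau)}{\varphi(\tau)+\tau\Phi(\tau)}\le\frac{\varphi(\tau)}{\tau}.
$$
Finally, let $y=x^{-2}\in(0,1/4]$. By (A.6) and $1+y\le e^y$,
$$
\frac{\varphi(\tau)}{\tau\overline\Phi(x)}\le e^{3-9y/2}\,\frac{1+y}{1-3y}\le\frac{e^{3-7y/2}}{1-3y}.
$$
The last expression is log-convex on $[0,1/4]$. It is therefore at most $\max(e^3,4e^{17/8})<44$. ∎

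*Proof of Theorems 3.2 and 3.9.* Write $t_k=t_{u_k}$, $x_j=(t_j-\sum_kb_{jk}t_k)/\sigma_j$ and $x=\min_jx_j$.

The lower bound needs no assumption on $\delta$. By (A.1), $R_j$ is independent of $\boldsymbol X_{S_j}$. On the event $E_j=\{X_k>t_k\ \forall k\in S_j\}$ we have $X_j\ge R_j+\sum_kb_{jk}t_k$. Therefore
$$
\mathbb P\Big(X_j>\sum_kb_{jk}t_k+\sigma_jz\ \Big|\ E_j\Big)\ge\overline\Phi(z),\qquad z\in\mathbb R. \tag{A.7}
$$
Take $z=x_j$ for an index $j$ with $x_j=x$.

The upper bound is trivial if $x<2$, because $\overline\Phi(2)=0.02275\ldots>1/44$. In Theorem 3.2 we have $x=\delta t_u$ with $t_u>0$, so this covers the case $\delta\le0$. It remains to treat $\delta>0$ and $x\ge2$.

Apply Proposition A.3 to $Y_k=X_k-t_k$, with $\mathcal A_r$ the class of events $\{\boldsymbol Y\wedge r\mathbf 1\in D\}$ for increasing Borel sets $D$. The variables $R_k$ in the proposition are then the regression residuals. The classes increase with $r$ and satisfy (H2), and (H1) follows from Lemma A.1.

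To check (H3), let $A\in\mathcal A_r$. Obtain $A'$ by replacing the $k$th coordinate of $\boldsymbol Y\wedge r\mathbf 1$ with $r$ in the definition of $A$. Then $A'$ is increasing, does not involve $X_k$, and agrees with $A$ on $\{Y_k>r\}$. Lemma A.2 gives
$$
\mathbb E[R_k(Y_k-r)^+;A]=\mathbb E[R_k(Y_k-r)^+;A']\le\sigma_k^2\,\mathbb P(A'\cap\{Y_k>r\})\le\sigma_k^2\,\mathbb P(A).
$$

Finally, $U_k\wedge(1-u_k)=\Phi(X_k\wedge t_k)$. So every stress scenario for $j$ belongs to $\mathcal A_0$, and it satisfies (H4) by Lemma A.2. Proposition A.3(b) completes the proof. ∎

*Proof of Corollary 3.3.* We have $t_u\sim\sqrt{2\log(1/u)}$ as $u\downarrow0$. Thus $\overline\Phi(ct_u)=u^{c^2+o(1)}$ for fixed $c>0$, while $\overline\Phi(ct_u)\ge1/2$ for $c\le0$. The equivalences and the rate in (b) now follow from (3.2), after taking suprema over the family in (b). The formula in (a) follows because the finite maximum (2.1) equals $u^{\min(\kappa_{S\cup\{j\}}-\kappa_S)+o(1)}$. ∎

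*Proof of Proposition 3.4.* Choose $j$ with $\sum_k\Sigma_{jk}^+=r$. Put $v_k=\mathbb 1\{\Sigma_{jk}>0\}$ and $\boldsymbol y=\Sigma\boldsymbol v$. Let $y_i$ be the largest coordinate of $\boldsymbol y$, so that $y_i\ge y_j=r\ge1$. By Lemma A.1,
$$
(1-\theta_i)y_i\le y_i-\sum_lb_{il}y_l=\sum_kv_k\operatorname{Cov}(R_i,X_k)\le\sigma_i^2 .
$$
Hence $\delta\le\delta_i\le\sigma_i/y_i\le1/r$. Now use (3.2). ∎

*Proof of Theorem 3.10.* Let $t=t_u$. Put $\beta_{kl}=-Q_{kl}/Q_{kk}$ for $l\ne k$, $\beta_{kk}=0$, $s_k^2=1/Q_{kk}$ and $\vartheta_k=\sum_l|\beta_{kl}|$. The residual $\widetilde R_k=X_k-\sum_l\beta_{kl}X_l$ has variance $s_k^2$ and is independent of $(X_l)_{l\ne k}$. Moreover, $\widetilde\delta=\min_k(1-\vartheta_k)/s_k$.

For the lower bound, take a minimizing index $j$ and condition on $\operatorname{sign}(\beta_{jl})X_l\ge t$ for all $l$ with $\beta_{jl}\ne0$. Then $X_j\ge\widetilde R_j+\vartheta_jt$, and we conclude as in (A.7).

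For the upper bound we may assume $x=\widetilde\delta t\ge2$. Apply Proposition A.3 with $K=\mathbb I_d\times\{-1,1\}$ and
$$
Y_{k,\epsilon}=\epsilon X_k-t,\quad b_{(k,\epsilon),(l,\epsilon')}=(\epsilon\epsilon'\beta_{kl})^+,\quad \sigma_{k,\epsilon}=s_k,\quad x_{k,\epsilon}=\frac{(1-\vartheta_k)t}{s_k}.
$$
Then $\theta_{k,\epsilon}=\vartheta_k<1$ and $R_{k,\epsilon}=\epsilon\widetilde R_k$. We have $s_k^2=1-\sum_l\beta_{kl}\Sigma_{kl}$, and $s_l^2\le2(1-|\Sigma_{kl}|)$ for $l\ne k$. Hence $\sum_l|\beta_{kl}|s_l^2\le2s_k^2$, and (H1) follows from the Cauchy–Schwarz inequality.

Let $\mathcal A_r$ consist of the events $\{\boldsymbol X\in D\}$, with $D$ Borel, such that in each coordinate $\mathbb 1_D$ is non-increasing on $[t+r,\infty)$ and non-decreasing on $(-\infty,-t-r]$. These classes increase with $r$. They are closed under intersection and contain $\{Y_{k,\epsilon}\ge s\}$ for $s\le r$. This gives (H2).

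For (H3), write $Y=Y_{k,\epsilon}$ and $R=R_{k,\epsilon}$, and condition on $(X_l)_{l\ne k}$. Then $R\sim N(0,s_k^2)$ and $Y-R$ is constant. Up to an end point, $A\cap\{Y>r\}$ equals $\{r<Y<a\}$ for some $a\in[r,\infty]$. Integration by parts has a non-positive boundary term at $a$. So, conditionally,
$$
\mathbb E[R(Y-r);\,r<Y<a]\le s_k^2\,\mathbb P(r<Y<a).
$$
Averaging gives (H3).

An event admitted for $j$ in the definition of $\widetilde\chi(u)$ belongs to $\mathcal A_0$ and does not involve $X_j$. The same conditional integration by parts gives (H4), with equality, for the index $(j,1)$. Proposition A.3(b) applies. ∎

## Appendix B. Proofs of Section 4

*Proof of Theorem 4.2.* Convex quadratic programs with rational data can be solved exactly in polynomial time [13]. With Corollary 3.3(a), this proves the first statement. It also shows that the second problem is in coNP, since a failing subvector is a certificate.

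For hardness we reduce from the NP-complete problem [12] of deciding whether a graph on $n$ vertices has an independent set of size $m\le n$. By adding isolated vertices and increasing $m$ by their number, we may assume $n\ge16$ and $m\ge n/2$. Let $H$ be the adjacency matrix and put
$$
\Sigma=\begin{pmatrix}1&m^{-1}\mathbf 1^\top\\ m^{-1}\mathbf 1&I+H/(4n)\end{pmatrix},
$$
indexed by $0,1,\dots,n$. This matrix is positive definite, because the operator norm of $\Sigma-I$ is at most $\sqrt n/m+1/4\le3/4$.

Consider any subvector with $k=m+1$ components, and compute the coefficients (3.1) within it. If $b_{jl}>0$, then (A.1) gives
$$
\Sigma_{jl}=b_{jl}+\sum_{i\ne l}b_{ji}\Sigma_{il}\ge b_{jl}. \tag{B.1}
$$
Thus $\theta_j\le1/m+1/4<1$ for $j\ne0$.

If the subvector has index set $\{0\}\cup T$, then (B.1) gives $\theta_0\le1$. Equality forces $b_{0l}=1/m$ for all $l\in T$, and then (B.1) shows that $T$ contains no edge. Conversely, if $T$ contains no edge, the coefficients $b_{0l}=1/m$ satisfy (A.1), so $\theta_0=1$.

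By Corollary 3.3(a), $C^\Sigma$ is $k$-wise asymptotically independent exactly when the graph has no independent set of size $m$. ∎

## Appendix C. Proofs of Section 5

*Proof of Theorem 5.1.* The lower bound is (A.7). The upper bound is trivial if $x=\delta t_u<2$, so let $x\ge2$ and $A\in\mathcal S_j(u)$. Put
$$
W=\frac{X_j-\theta_jt_u}{\sigma_j},\qquad H=\frac1{\sigma_j}\sum_kb_{jk}(X_k-t_u)^+ .
$$
Then $W\le R_j/\sigma_j+H$. The hypotheses of Proposition A.3 were verified in the proof of Theorem 3.2. Part (a) of that proposition and (A.2) give $\mathbb E[H\mid A]\le2\sqrt2/x$.

We use the solution of Stein's equation,
$$
\psi(w)=\Phi(\min(w,z))\,\overline\Phi(\max(w,z))/\varphi(w).
$$
By [4, Lemmas 2.2 and 2.3], it is Lipschitz, it satisfies $0<\psi\le\sqrt{2\pi}/4$, and
$$
w\psi(w)-\psi'(w)=\mathbb 1\{w>z\}-\overline\Phi(z),\qquad w\ne z .
$$
Therefore
$$
\mathbb P(W>z\mid A)-\overline\Phi(z)\le\mathbb E\big[\sigma_j^{-1}R_j\psi(W)-\psi'(W)\mid A\big]+\mathbb E[H\psi(W)\mid A].
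$$
The first term is non-positive by Lemma A.2. The second is at most $\sqrt\pi/x\le2/x$. ∎

*Proof of Corollary 5.2.* By (5.1), the conditional $(1-\gamma)$-quantile of $X_j$ is at most $\theta_jt_u+\sigma_jt_{\gamma-\varepsilon}$ in every scenario. By (A.7), it is at least $\theta_jt_u+\sigma_jt_\gamma$ under the joint exceedance of $S_j$. We have $Z_j=G_j(X_j)$ almost surely, and lower quantiles commute with the non-decreasing left-continuous map $G_j$. This proves the two bounds.

In the Pareto case, $\log G_j(y)=-\alpha^{-1}\log\overline\Phi(y)$. Since $\sigma_j\le1$ and $\varepsilon\le2/(\delta_0t_u)$, both arguments of $G_j$ equal $\theta_jt_u+O(1)$, uniformly. As $0\le\theta_j<1$, (A.6) gives
$$
-\log\overline\Phi\big(\theta_jt_u+O(1)\big)=\tfrac12\theta_j^2t_u^2+O(t_u),\qquad -\log u=\tfrac12t_u^2+O(\log t_u).
$$
Taking the ratio finishes the proof. ∎

*Proof of Corollary 5.3.* Take the $I_j'$ independent of $\boldsymbol Z$, and replace the $I_j$ by the $I_j'$ one at a time. When $I_j$ is replaced, let $L$ be the sum of all the other terms and put $\Delta=f(L+e_j)-f(L)$. Then $f(L+e_jI_j)=f(L)+I_j\Delta$, and the same identity holds with $I_j'$.

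Given the primed variables, $\Delta$ is a non-negative increasing function of the remaining unprimed indicators, because $f$ is increasing and convex. For each $s\ge0$, the event $A\cap\{\Delta>s\}$ is therefore null or almost surely equal to a stress scenario for $j$. Apply Theorem 3.2 and integrate over $s$ and over the primed variables:
$$
\mathbb E[I_j\Delta;A]\le p\,\mathbb E[\Delta;A]=\mathbb E[I_j'\Delta;A].
$$
Hence no replacement decreases the conditional expectation of $f$. After the last replacement the sum is independent of $A$. ∎
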